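\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\nor}{\mathrm{nor}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf A Polynomial-Time Algorithm for $(1/2+\delta)$-Well-Supported Nash Equilibria in Polymatrix Games with Any Fixed Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $\eps$-well-supported Nash equilibrium, no player uses an action that is more than $\eps$ worse than her best one. Deligkas, Fasoulakis and Markakis reached $\eps=1/2+\delta$ in polynomial time for bimatrix games, through a case analysis that is specific to two players. We prove the same guarantee for polymatrix games with any fixed number $k$ of players, and hence for two-player Bayesian games with a fixed number of types. The degree of the polynomial depends on neither $k$ nor $\delta$. For fixed $k$ and $\delta$, the algorithm can be implemented with polylogarithmic deterministic communication, which answers a question that they posed for two players, or with near-linearly many randomized payoff queries.

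These results come from an approximation scheme for a stronger problem: given one aspiration level per player, find a profile in which each player either reaches her level with every action that she uses, or cannot exceed it with any action. The guarantee therefore survives when regret is measured on any monotone Lipschitz scale. In this generality $1/2$ is the exact threshold. There is one fixed nonlinear scale on which, already in $n\times n$ bimatrix games, every $\eps<1/2$ requires $n^{2-o(1)}$ communication and queries, and quasi-polynomial time under the exponential-time hypothesis for PPAD. This lower bound does not cover the usual linear scale.
\end{abstract}

\section{Introduction}
Computing a Nash equilibrium is PPAD-complete~\cite{DGP09,CDT09}, and a long line of work asks how close to one an efficient algorithm can get. With payoffs in $[0,1]$, there are two standard measures of closeness. An $\eps$-Nash equilibrium ($\eps$-NE) bounds by $\eps$ the regret of each player's mixed strategy. An $\eps$-well-supported Nash equilibrium ($\eps$-WSNE) bounds by $\eps$ the regret of every action that is played. The second requirement is much less forgiving. In particular, it is not helped by the usual device of mixing a poor strategy with a good one.

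For bimatrix games, the polynomial-time guarantee for $\eps$-NE has moved from $0.3393+\delta$~\cite{TS08} to $\frac13+\delta$~\cite{DFM-third}, and recently to about $0.3096$~\cite{LL26}. For $\eps$-WSNE it went from $\frac23$~\cite{KS10} to $0.6608$~\cite{FGSS16} and $0.6528$~\cite{CDFFJS19}, before Deligkas, Fasoulakis and Markakis~\cite{DFM} obtained $\frac12+\delta$. Their algorithm, like an earlier one for symmetric games~\cite{CFJ14}, makes each player either \emph{low} or \emph{high}. A low player has no action that pays more than $\frac12$, and a high player uses only actions that pay at least $\frac12-\delta$. Zero-sum games determine who can be made low, and when nobody can, a profile of constant support makes both players high.

Much less is known beyond two players, even for \emph{polymatrix} games, in which payoffs are sums of pairwise interactions. These games also capture two-player Bayesian games. Deligkas, Fearnley, Savani and Spirakis~\cite{DFSS17} compute a $(\frac12+\delta)$-NE in them, and ask whether a constant number of players allows a better guarantee. For $\eps$-WSNE the threshold is $\frac13$ when every player has two actions~\cite{DFHM22}. For many actions, that paper records only the trivial upper bound of $1$.

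The case analysis of~\cite{DFM} becomes circular once there are more players. Whether a player can be held low depends on what the high players do, and which actions are high depends on what the low players do. Constant supports do not help in this mixed situation, because holding a player low may require a support of logarithmic size.

Communication is a second obstacle, and it appears already for two players. With polylogarithmic communication, the guarantees in the literature for $\eps$-WSNE are $0.732$~\cite{GP14} and $0.6528$~\cite{CDFFJS19}. Improving them is one of the open problems of~\cite{DFM}, whose authors observe that the last step of their algorithm resembles set disjointness.

\subsection{Our contribution}
We show that the low/high dichotomy can be achieved for any fixed number of players, and around arbitrary thresholds. Give each player $i$ an \emph{aspiration level} $\theta_i$. We call a profile a \emph{$\delta$-aspiration equilibrium} if every player either has no action that pays more than $\theta_i+\delta$, or uses only actions that pay at least $\theta_i-\delta$. Below, $k$ is the number of players and $n$ is the number of actions of each.

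\paragraph{Algorithm 1 (main result).}
We compute a $\delta$-aspiration equilibrium of a polymatrix game deterministically, in time $f(k,\delta)$ times a fixed polynomial in the input size (Theorem~\ref{thm:main}). The function $f$ grows like a tower. For every fixed $k$ and $\delta$, this gives a $(\frac12+\delta)$-WSNE in polynomial time. It also gives a $(\frac1e+\delta)$-NE, where $\frac1e<0.368$, which answers the question of~\cite{DFSS17}. Both guarantees hold for two-player Bayesian games with a fixed number of types and an arbitrary prior.

\paragraph{Communication and queries.}
For fixed $k$ and $\delta$, the same algorithm is a deterministic protocol with $\polylog(n)$ bits, and a randomized version uses $n\cdot\polylog(n)$ payoff queries (Theorem~\ref{thm:comm}). The case $k=2$ lowers the communication guarantee from $0.6528$ to $\frac12+\delta$.

\paragraph{A matching lower bound for nonlinear scales.}
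An aspiration equilibrium compares each payoff with a single number, so the guarantee $\frac12+\delta$ holds on every monotone Lipschitz scale for measuring regret. For example, regret may be measured in money, through certainty equivalents, when the players are not risk neutral. We exhibit one such scale on which every $\eps<\frac12$ is hard for two players (Theorem~\ref{thm:lower}). The hardness is unconditional for communication and queries, and assumes the exponential-time hypothesis (ETH) for PPAD for running time. On that scale the threshold is thus exactly $\frac12$ for every fixed $k\geq 2$, while every $\eps<1$ is PPAD-hard when $k$ is unbounded. The same reduction shows that two aspiration levels per player are hard. We prove no new lower bound for the linear scale.

\subsection{Further related work}
With a fixed number of players, every constant $\eps>0$ can be reached in quasi-polynomial time~\cite{LMM03,KS10}. Our lower bounds are reductions from the hardness results for a small constant $\eps$ of Rubinstein~\cite{Rub16} and of G\"o\"os and Rubinstein~\cite{GR18}, and from~\cite{DFHM22}.

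Players who only seek to reach a threshold are familiar from work on satisfaction equilibria~\cite{PTLD12}. Our notion is a well-supported, expected-payoff version of the generalized satisfaction equilibrium of~\cite{GPYA17}. It differs from the rank-based satisficing equilibrium of~\cite{PT24}.

Several of our tools come from elsewhere. Solving a fixed-point problem over a smoothed grid in each round of a learning algorithm is the method of deterministic calibration~\cite{KF08}. Hierarchies of learners that restart one another appear in algorithms for swap regret~\cite{DDFG24,PR24}. Finding a step of small progress through a bounded potential is the usual argument of regularity lemmas~\cite{FK99}, and our last step is the standard pruning of an approximate equilibrium~\cite{CDT09}. The new ingredient is the response map of Section~\ref{sec:alg}, which makes the dimension of the fixed-point problem independent of $n$.

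\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, $\Delta^n$ for the set of distributions on $[n]$, and $e_a$ for the $a$-th unit vector. For a vector $p$, we write $|p|$ for its $\ell_1$ norm and $p_+$ for its coordinatewise positive part. The coordinatewise product of $p$ and $h$ is $p\circ h$. The notations $O(\cdot)$ and $\polylog(\cdot)$ hide constants and exponents that depend on $k$ and $\delta$.

\medskip\noindent{\bf Polymatrix games.}
There are $k\ge2$ players with $n\ge2$ actions each, and an $n\times n$ matrix $A^{ij}$ for each ordered pair $i\ne j$. Bimatrix games are the case $k=2$. At a profile $\xbf=(x_1,\dots,x_k)\in(\Delta^n)^k$, the payoffs of the actions of player $i$ form the vector
\[
v_i(\xbf)=\sum_{j\ne i}A^{ij}x_j .
\]
As in~\cite{DFSS17}, we assume only that every total payoff lies in $[0,1]$. We may then take all entries to be nonnegative: subtract from row $a$ of each $A^{ij}$ its minimum, and add the sum over $j$ of these minima to row $a$ of one of these matrices. That sum is a total payoff, so it is nonnegative. Now $\sum_j\max_b A^{ij}_{ab}\le1$ for all $i$ and $a$, and therefore
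\begin{equation}\label{eq:lip}
\|v_i(\xbf)-v_i(\ybf)\|_\infty\le\|\xbf-\ybf\|,\qquad\text{where }\|\xbf-\ybf\|:=\max_j|x_j-y_j| .
\end{equation}

\medskip\noindent{\bf Well-supported equilibria and scales.}
Let $v_i^*(\xbf)=\max_a v_i(\xbf)(a)$. A profile is an $\eps$-NE if $v_i^*(\xbf)-\ip{x_i}{v_i(\xbf)}\le\eps$ for all $i$. A \emph{scale} is a nondecreasing Lipschitz function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. A profile is an \emph{$\eps$-WSNE on the scale $\varphi$} if
\[
\varphi\big(v_i^*(\xbf)\big)-\varphi\big(v_i(\xbf)(a)\big)\le\eps\qquad\text{for all $i$ and all $a\in\supp(x_i)$.}
\]
The linear scale $\varphi(t)=t$ gives the usual $\eps$-WSNE. For another example, suppose that the payoffs of a bimatrix game are the utilities $U(m)$ of monetary prizes $m\in[0,1]$. Then $\varphi=U^{-1}$ maps the expected utility of an action to its certainty equivalent.

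\medskip\noindent{\bf Aspiration equilibria.}
Given levels $\theta_1,\dots,\theta_k\in[0,1]$, define the \emph{excess} of an action by
\[
u_i(\xbf)(a)=v_i(\xbf)(a)-\theta_i\in[-1,1].
\]
Each $u_i$ is an affine function of the whole profile. A profile $\xbf$ is a \emph{$\delta$-aspiration equilibrium} if every player $i$ is
\begin{itemize}
\item \emph{low}: $u_i(\xbf)(a)\le\delta$ for all $a\in[n]$; or
\item \emph{high}: $u_i(\xbf)(a)\ge-\delta$ for all $a\in\supp(x_i)$.
\end{itemize}

\begin{observation}\label{obs:scale}
Let $\varphi$ be a $K$-Lipschitz scale, and let all players have a level $\theta$ with $|\varphi(\theta)-\frac12|\le\xi$. Then a $\delta$-aspiration equilibrium is a $(\frac12+\xi+K\delta)$-WSNE on $\varphi$. In particular, for $\theta=\frac12$ it is a $(\frac12+\delta)$-WSNE.
\end{observation}
\begin{proof}
On the scale $\varphi$, all actions of a low player are worth between $0$ and $\frac12+\xi+K\delta$. A high player uses only actions worth at least $\frac12-\xi-K\delta$, and no action is worth more than $1$.
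\end{proof}

\noindent{\bf Learning and sparse strategies.}
We use the multiplicative weights bound in the following form.

\begin{lemma}[See \cite{AHK12}]\label{lem:mw}
Let $m\ge2$, $\rho\in(0,1]$ and $T\ge4\rho^{-2}\ln m$. For any $g^1,\dots,g^T\in[-1,1]^m$, put $W^t(a)=\prod_{s<t}(1+\frac\rho2g^s(a))$ and $q^t=W^t/|W^t|$. Then
\[
\frac1T\sum_t\ip{q^t}{g^t}\ \ge\ \max_a\frac1T\sum_tg^t(a)-\rho .
\]
\end{lemma}

A strategy is \emph{$\kappa$-uniform} if all its probabilities are multiples of $1/\kappa$. The next lemma is a standard derandomization of the sampling argument of~\cite{Alt94,LMM03}.

\begin{lemma}\label{lem:sparse}
Let $\gamma\in(0,1]$ be a constant. Given $w\in\Delta^n$, player $i$ can compute in polynomial time, from her own matrices, an $O(\log n)$-uniform strategy $\tilde w$ such that $\ip{\tilde w}{u_i(\xbf)}\ge\ip{w}{u_i(\xbf)}-\gamma$ for every profile $\xbf$.
\end{lemma}
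\begin{proof}
Apply Lemma~\ref{lem:mw} with $\rho=\gamma/k$ to the $(k-1)n$ columns $(j,b)$ of her matrices, with gains $g^t(j,b)=\ip{w-e_{a_t}}{A^{ij}e_b}$. Choose $a_t$ so that $\ip{q^t}{g^t}\le0$. This is possible because the expression has mean zero when $a_t$ is drawn from $w$. If $\tilde w$ is the average of the $e_{a_t}$, then
\begin{equation}\label{eq:col}
\ip{w-\tilde w}{A^{ij}e_b}\le\gamma/k\qquad\text{for all $j\neq i$ and $b\in[n]$.}
\end{equation}
Average over $b$ according to $x_j$, and sum over $j$.
\end{proof}

\section{The algorithm}\label{sec:alg}
The algorithm maintains a constant number of learners, which we call \emph{nodes} and arrange in \emph{layers}. Their advice defines a continuous map $\Psi$ on profiles. In each round the algorithm finds an approximate fixed point of $\Psi$ and trains one node on it. Given $\delta\in(0,1]$, set
\[
\gamma=\frac1{\lceil72/\delta^2\rceil},\qquad L=\frac{k}{\gamma^4},\qquad T=\Big\lceil\frac{4\ln n}{\gamma^4}\Big\rceil,\qquad \tau(t)=\min\{1,(t/\gamma-1)_+\}.
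\]
Thus $\tau$ is a soft threshold, equal to $0$ for $t\le\gamma$ and to $1$ for $t\ge2\gamma$.

\medskip\noindent{\bf Nodes.}
The set $\Ncal_r$ of nodes of layer $r\in[L]$ is a grid, defined recursively by
\[
D_r=k+2k\sum_{q<r}|\Ncal_q|,\qquad M_r=\frac{2D_r}{\gamma^2},\qquad \Ncal_r=\Big\{0,\frac1{M_r},\dots,1\Big\}^{D_r}.
\]
None of these quantities depends on $n$. For $z\in[0,1]^{D_r}$ and $\nu\in\Ncal_r$, let
\[
\lambda_\nu(z)=\prod_{l=1}^{D_r}\big(1-M_r|z_l-\nu_l|\big)_+ .
\]
These are the weights of multilinear interpolation, so they sum to $1$ over $\nu\in\Ncal_r$. Moreover,
\begin{equation}\label{eq:close}
\lambda_\nu(z)>0\text{ and }\lambda_\nu(z')>0\quad\Longrightarrow\quad|z-z'|<2D_r/M_r=\gamma^2 .
\end{equation}

\medskip\noindent{\bf Advice.}
Each node $\nu$ stores a list of profiles. For each player $i$, the list determines
\[
W_i^\nu(a)=\prod_{\xbf\text{ in the list}}\Big(1+\frac{\gamma^2}2u_i(\xbf)(a)\Big),\qquad
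w_i^\nu=\frac{W_i^\nu}{|W_i^\nu|},\qquad h_i^\nu(a)=\frac1{1+W_i^\nu(a)} .
\]
Let $\tilde w_i^\nu$ be the sparse version of $w_i^\nu$ from Lemma~\ref{lem:sparse}. The \emph{advice} of $\nu$ to player $i$ is the pair $(\tilde w_i^\nu,h_i^\nu)$. The first vector suggests actions to add, and the second suggests actions to remove.

\begin{tcolorbox}[title={The response map $\Psi$}]
{\bf Input:} A profile $\xbf$. Each player $i$ starts with an empty \emph{pool} $p_i=0\in\mathbb{R}^n$.

\smallskip
For $r=1,\dots,L$:
\begin{itemize}
\item[{\bf (a)}] Compute each player's \emph{surplus} $s_i=\ip{p_i}{u_i(\xbf)}$ and \emph{deficit} $d_i=(1-s_i)_+$. Let the \emph{label} $z\in[0,1]^{D_r}$ list $d_1,\dots,d_k$ and all the step lengths of layers $1,\dots,r-1$.
\item[{\bf (b)}] For each $\nu\in\Ncal_r$ and each $i$, evaluate the two suggestions,
\[
g_i^\nu=\ip{\tilde w_i^\nu}{u_i(\xbf)},\qquad \ell_i^\nu=-\ip{p_i\circ h_i^\nu}{u_i(\xbf)},
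\]
and set the \emph{step lengths} $\alpha_i^\nu=\lambda_\nu(z)\,d_i\,\tau(g_i^\nu)$ and $\beta_i^\nu=\lambda_\nu(z)\,\tau(\ell_i^\nu)$.
\item[{\bf (c)}] Update $\displaystyle p_i\leftarrow p_i+\sum_{\nu\in\Ncal_r}\alpha_i^\nu\,\tilde w_i^\nu-\sum_{\nu\in\Ncal_r}\beta_i^\nu\,p_i\circ h_i^\nu$.
\end{itemize}
{\bf Output:} $\Psi_i(\xbf)=\nor(p_i)$, where $\nor(p)$ is $p/|p|$ if $|p|\ge1$, and $p+(1-|p|)e_1$ otherwise.
\end{tcolorbox}

We say that a node $\nu$ is \emph{stuck} at $\xbf$ if, when its layer is processed on input $\xbf$, we have $\lambda_\nu(z)>0$ and every player $i$ satisfies
\begin{equation}\label{eq:stuck}
\ell_i^\nu<2\gamma\qquad\text{and}\qquad\big(g_i^\nu<2\gamma\ \text{ or }\ d_i<\gamma^2\big).
\end{equation}

\begin{tcolorbox}[title={Algorithm 1: Computing a $\delta$-aspiration equilibrium}]
{\bf Input:} A polymatrix game, levels $\theta_1,\dots,\theta_k$, and $\delta\in(0,1]$.

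\smallskip
{\bf 1.} Start with all lists empty.

\smallskip
{\bf 2.} Repeat until some list contains $T$ profiles:
\begin{itemize}
\item[{\bf (a)}] Find a profile $\xbf$ with $\|\Psi(\xbf)-\xbf\|\le\gamma$, using Lemma~\ref{lem:fixed}.
\item[{\bf (b)}] Take the first node that is stuck at $\xbf$, and append $\xbf$ to its list.
\item[{\bf (c)}] Empty the lists of all nodes in later layers than that node.
\end{itemize}
{\bf 3.} Let $\bar\xbf$ be the average of the profiles in the full list.

\smallskip
{\bf 4.} For each player $i$ with $\max_au_i(\bar\xbf)(a)>4\gamma$, delete from $\bar x_i$ all actions $a$ with $u_i(\bar\xbf)(a)<-\delta/2$, and renormalize. Return the resulting profile.
\end{tcolorbox}

\begin{theorem}\label{thm:main}
There are a computable function $f$ and an absolute constant $c$ with the following property. Given a $k$-player polymatrix game and aspiration levels, all rational and of total encoding length $N$, a $\delta$-aspiration equilibrium can be computed deterministically in time $f(k,\delta)\cdot N^c$. In particular, for all fixed $k$ and $\delta>0$, a $(\frac12+\delta)$-WSNE can be computed in polynomial time.
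\end{theorem}

We first explain the idea. Against $\xbf$, each player builds her pool by adding actions that are good on average and removing actions that are bad on average. \emph{Both} moves increase her surplus, and the surplus is bounded. Hence at every profile some node has no useful advice for anyone. The algorithm waits until this has happened $T$ times to the same node. Each player then falls into one of two cases.
\begin{itemize}
\item {\bf The player still has a deficit.} She was willing to add actions, but a no-regret learner failed $T$ times to offer her good ones. She is therefore low at $\bar\xbf$, whatever she plays.
\item {\bf The player has almost no deficit.} From this layer on, her pool can essentially only shrink. Since the node records all earlier step lengths, her pool at this layer was nearly the same vector $P$ in all $T$ rounds. Her $T$ strategies may differ greatly from one another, but all of them lie almost inside $P$. A no-regret learner failed $T$ times to find a bad part of $P$, so almost all of $P$ is good at $\bar\xbf$. She is therefore high after Step 4.
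\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with two properties of a single evaluation of $\Psi$. They hold for any input profile and any advice.

\begin{lemma}\label{lem:growth}
The pools stay nonnegative, and no surplus ever decreases. If player $i$ enters a layer with deficit $d_i$, then her step lengths $\alpha_i^\nu$ in this and all later layers sum to at most $d_i/\gamma$. In particular, $s_i\le|p_i|\le1/\gamma$ throughout.
\end{lemma}
\begin{proof}
In each layer $\sum_\nu\beta_i^\nu\le1$ and $0\le h_i^\nu\le1$, so $p_i$ stays nonnegative. The surplus changes by
\begin{equation}\label{eq:gain}
\sum_\nu\alpha_i^\nu g_i^\nu+\sum_\nu\beta_i^\nu\ell_i^\nu
=\sum_\nu\lambda_\nu(z)\Big(d_i\,\tau(g_i^\nu)\,g_i^\nu+\tau(\ell_i^\nu)\,\ell_i^\nu\Big).
\end{equation}
Every term is nonnegative, because $\tau(t)>0$ only if $t>\gamma$. For the same reason, and since $g_i^\nu\le1$, the quantity $G=\sum_\nu\alpha_i^\nu g_i^\nu$ satisfies $\gamma\sum_\nu\alpha_i^\nu\le G\le d_i$. The next deficit is therefore at most $d_i-G\le d_i-\gamma\sum_\nu\alpha_i^\nu$. Deficits are nonnegative, so summing over the layers bounds the step lengths as claimed. The last statement follows because the initial deficit is $1$, each $\tilde w_i^\nu$ has mass $1$, and excesses are at most $1$.
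\end{proof}

\begin{lemma}[Step 2(b)]\label{lem:stuck}
At every profile, some node is stuck.
\end{lemma}
\begin{proof}
The sum of the surpluses starts at $0$ and ends at no more than $k/\gamma$. Hence it grows by at most $\gamma^3$ in one of the $L=k/\gamma^4$ layers. By~\eqref{eq:gain}, that layer has a node $\nu$ with $\lambda_\nu(z)>0$ and
\[
\sum_i\Big(d_i\,\tau(g_i^\nu)\,g_i^\nu+\tau(\ell_i^\nu)\,\ell_i^\nu\Big)\le\gamma^3 .
\]
A player with $\ell_i^\nu\ge2\gamma$ would contribute at least $2\gamma$ to this sum. A player with $g_i^\nu\ge2\gamma$ and $d_i\ge\gamma^2$ would contribute at least $2\gamma^3$. So~\eqref{eq:stuck} holds for every player.
\end{proof}

For fixed advice, the pools depend on the input profile only through the step lengths. Call a nonnegative vector of step lengths \emph{admissible} if $\sum_\nu\alpha_i^\nu\le1$ and $\sum_\nu\beta_i^\nu\le1$ for each layer and each player. The step lengths produced by $\Psi$ are admissible. Running the update (c) with any admissible vector gives nonnegative pools of mass at most $L$.

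\begin{lemma}\label{lem:stable}
Run the update (c) through the same initial layers twice, with the same advice and with admissible vectors of step lengths $\sigma$ and $\sigma'$. If all pools in the second run have mass at most $B$, where $B\ge1$, then the resulting pools satisfy $|p_i-p_i'|\le B\,|\sigma-\sigma'|$.
\end{lemma}
\begin{proof}
We drop the index $i$. One layer turns the difference $p-p'$ into
\[
(p-p')\circ\Big(\mathbf 1-\sum_\nu\beta^\nu h^\nu\Big)+\sum_\nu(\alpha^\nu-\alpha'^\nu)\,\tilde w^\nu-\sum_\nu(\beta^\nu-\beta'^\nu)\,p'\circ h^\nu .
\]
The norm of this vector is at most $|p-p'|+\sum_\nu|\alpha^\nu-\alpha'^\nu|+B\sum_\nu|\beta^\nu-\beta'^\nu|$. Now use induction on the layers.
\end{proof}

Let $S_i$ consist of action $1$ and all actions in the supports of the current vectors $\tilde w_i^\nu$. There are $O(1)$ nodes, so $|S_i|=O(\log n)$. The pools of player $i$, and $\Psi_i(\xbf)$, are supported on $S_i$.

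\begin{lemma}[Step 2(a)]\label{lem:fixed}
There is a $\kappa=O(\log n)$, independent of the advice, for which the following holds. From the advice restricted to the sets $S_i$, one can list $O(1)$ profiles, each $\kappa$-uniform and supported on the sets $S_i$, such that one of them satisfies $\|\Psi(\xbf)-\xbf\|\le\gamma$.
\end{lemma}
\begin{proof}
Measure pools in $\ell_1$ and excess vectors in $\ell_\infty$. The map $\Psi$ computes the excess vectors, which are $1$-Lipschitz in $\xbf$ by~\eqref{eq:lip}, and then performs $O(1)$ operations on arguments of norm $O(1)$. These operations are inner products, multiplication by a fixed $h_i^\nu$, the functions $(\cdot)_+$, $\tau$, $\lambda_\nu$ and $\nor$, sums, and products with scalars. Each has a Lipschitz constant independent of $n$. So $\Psi$ is $\Lambda$-Lipschitz for a computable $\Lambda=\Lambda(k,\delta)$.

By Brouwer's theorem, $\Psi$ has a fixed point $\xbf^*$. Every profile within distance $\gamma/(\Lambda+1)$ of $\xbf^*$ satisfies the required inequality.

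For an admissible $\sigma$ covering all layers, let $\Pi(\sigma)$ be the profile obtained by running the updates and applying $\nor$. Then $\xbf^*=\Pi(\sigma^*)$, where $\sigma^*$ is the vector of step lengths on input $\xbf^*$. This vector has dimension $O(1)$, and $\Pi$ is $O(1)$-Lipschitz by Lemma~\ref{lem:stable} with $B=L$. Rounding down preserves admissibility. Hence a grid of $O(1)$ admissible vectors contains a $\sigma$ with $\|\Pi(\sigma)-\xbf^*\|\le\gamma/(2\Lambda+2)$.

List $\Pi(\sigma)$ for every grid point $\sigma$, rounded to a $\kappa$-uniform profile without enlarging the supports. The rounding error is at most $\max_i|S_i|/\kappa$, which is at most $\gamma/(2\Lambda+2)$ for a suitable $\kappa=O(\log n)$.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}[Step 3]\label{lem:avg}
For each player $i$, the vector $\bar u=u_i(\bar\xbf)$ satisfies
\[
\max_a\bar u(a)\le4\gamma\qquad\text{or}\qquad\sum_a\bar x_i(a)\,(-\bar u(a))_+\le9\gamma .
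\]
\end{lemma}
\begin{proof}
Let $\nu\in\Ncal_r$ be the node whose list $\xbf^1,\dots,\xbf^T$ is full, and consider the round in which $\xbf^t$ was appended. Let $w^t,\tilde w^t,h^t$ be the vectors of $\nu$ for player $i$ at the start of that round, so that they are computed from $\xbf^1,\dots,\xbf^{t-1}$. Let $p^t$ and $d^t$ be her pool and her deficit on entering layer $r$, in that round's evaluation of $\Psi(\xbf^t)$. Put $u^t=u_i(\xbf^t)$. Since $u_i$ is affine, $\bar u=\frac1T\sum_tu^t$.

\medskip\noindent{\bf Case 1: $d^t\ge\gamma^2$ for all $t$.}
Since $\nu$ was stuck, $\ip{\tilde w^t}{u^t}<2\gamma$ for all $t$. By Lemma~\ref{lem:sparse}, $\ip{w^t}{u^t}<3\gamma$. Lemma~\ref{lem:mw} with $\rho=\gamma^2$ now gives $\max_a\bar u(a)\le3\gamma+\gamma^2\le4\gamma$.

\medskip\noindent{\bf Case 2: $d^t<\gamma^2$ for some $t$.}
The labels of layer $r$ in all $T$ rounds give positive weight to $\nu$. By~\eqref{eq:close}, any two of them are within $\gamma^2$ in $\ell_1$. Labels contain the deficits, so $d^t<2\gamma^2$ for every $t$.

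Between the first and the last of these rounds, no list in a layer before $r$ changed, since that would have emptied the list of $\nu$. The advice of these layers was thus the same in all $T$ rounds. Labels also contain the step lengths of these layers. Put $P=p^1$. Lemmas~\ref{lem:growth} and~\ref{lem:stable}, with $B=1/\gamma$, give
\begin{equation}\label{eq:P}
|P|\le1/\gamma\qquad\text{and}\qquad|p^t-P|\le\gamma\quad\text{for all }t .
\end{equation}

We first show that $\bar x_i$ lies almost inside $P$. Let $\hat p^t$ be the final pool of player $i$ in the evaluation of $\Psi(\xbf^t)$. By Lemma~\ref{lem:growth}, the mass added from layer $r$ on is at most $d^t/\gamma\le2\gamma$, so $|(\hat p^t-p^t)_+|\le2\gamma$. The final surplus is at least $1-d^t$, so $|\hat p^t|\ge1-2\gamma^2$, and hence $|(\nor(\hat p^t)-\hat p^t)_+|\le2\gamma^2$. By Step 2(a), $|x_i^t-\nor(\hat p^t)|\le\gamma$. Combining these three bounds with~\eqref{eq:P}, we get
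\[
|(x_i^t-P)_+|\le\gamma+2\gamma^2+2\gamma+\gamma\le5\gamma .
\]
The left side is convex in $x_i^t$, so
\begin{equation}\label{eq:inside}
|(\bar x_i-P)_+|\le5\gamma .
\end{equation}

We next show that almost all of $P$ is good at $\bar\xbf$. Fix an action $a$, and apply Lemma~\ref{lem:mw} with $m=2$, $\rho=\gamma^2$ and gains $(u^t(a),0)$. The distribution in that lemma is $(1-h^t(a),h^t(a))$, so
\[
\frac1T\sum_t(1-h^t(a))\,u^t(a)\ge(\bar u(a))_+-\gamma^2 .
\]
Subtracting $\bar u(a)$ from both sides gives
\begin{equation}\label{eq:remove}
-\frac1T\sum_th^t(a)\,u^t(a)\ge(-\bar u(a))_+-\gamma^2 .
\end{equation}
Since $\nu$ was stuck, $-\ip{p^t\circ h^t}{u^t}<2\gamma$. By~\eqref{eq:P}, it follows that $-\ip{P\circ h^t}{u^t}<3\gamma$ for all $t$. Multiply~\eqref{eq:remove} by $P(a)$ and sum over $a$ to obtain
\[
\sum_aP(a)\,(-\bar u(a))_+\le3\gamma+\gamma^2|P|\le4\gamma .
\]
As $(-\bar u(a))_+\le1$, this and~\eqref{eq:inside} give the second inequality of the lemma.
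\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Termination.} By Lemmas~\ref{lem:stuck} and~\ref{lem:fixed}, every round can be carried out. Let $t_r\le T|\Ncal_r|$ be the total length of the lists in layer $r$. A round increases one $t_r$, keeps the earlier ones, and sets the later ones to zero. So $(t_1,\dots,t_L)$ increases lexicographically, and the number of rounds is at most
\begin{equation}\label{eq:rounds}
\prod_{r=1}^L\big(T|\Ncal_r|+1\big)=O\big((\ln n)^L\big).
\end{equation}

\emph{Correctness.} A player treated in Step 4 satisfies the second inequality of Lemma~\ref{lem:avg}. By Markov's inequality, she loses mass at most $18\gamma/\delta\le\delta/4$, so her strategy moves by at most $\delta/2$ in $\ell_1$. By~\eqref{eq:lip}, Step 4 changes every excess by at most $\delta/2$. In the output, the treated players therefore use only actions of excess at least $-\delta$. The other players have no action of excess above $4\gamma+\delta/2\le\delta$.

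\emph{Running time.} To keep the numbers short, first round the entries and the levels down to multiples of $1/\lceil2k/\delta\rceil$. This changes every excess by at most $\delta/2$, so it suffices to run Algorithm 1 on the rounded instance with accuracy $\delta/2$. All stored profiles are $\kappa$-uniform, so every number that occurs is a rational with $\polylog(n)$ bits. A round consists of $O(1)$ evaluations of $\Psi$ and $O(1)$ computations of advice. The total time is thus a fixed polynomial in $N$ times $\polylog(n)$. Since $(\ln n)^m\le m!\,n$ for every $m$, this is at most $f(k,\delta)\,N^c$.

The statement on well-supported equilibria follows from Observation~\ref{obs:scale}.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor}
Fix $k$, $\delta>0$ and a scale $\varphi$. In $k$-player polymatrix games, one can compute in polynomial time
\begin{enumerate}
\item a $(\frac12+\delta)$-WSNE on the scale $\varphi$;
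\item a $(\frac1e+\delta)$-NE.
\end{enumerate}
The same holds for two-player Bayesian games with at most $k$ types in total, payoffs in $[0,1]$ and an arbitrary prior. There the guarantees hold for every type, in terms of payoffs conditional on that type.
\end{corollary}
\begin{proof}
The first item follows from Theorem~\ref{thm:main} and Observation~\ref{obs:scale}, using a fixed rational level $\theta$ with $|\varphi(\theta)-\frac12|\le\delta/2$.

For the second, let $m=\lceil4/\delta\rceil$. Replace each player $i$ by $m$ agents, and let $x_i$ be the average of their strategies. Give each of these agents the payoff vector $v_i(\xbf)$. This is a polymatrix game with $km$ players and payoffs in $[0,1]$. Give the $j$-th agent of each player the level $e^{-j/m}$, and compute a $\frac1m$-aspiration equilibrium, using rational approximations of the levels.

Fix $i$ and let $b=v_i^*(\xbf)-\frac1m$. If $b\le\frac1e$, the regret of player $i$ is at most $\frac1e+\frac1m$. Otherwise, let $F(t)=e^{-t}$ when $e^{-t}<b$, and $F(t)=0$ elsewhere. An agent with level below $b$ is not low, so she is high. All other agents earn at least $0$. Since $F$ has total variation at most $2$ on $[0,1]$,
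\[
\ip{x_i}{v_i(\xbf)}\ \ge\ \frac1m\sum_{j=1}^mF(j/m)-\frac1m\ \ge\ \int_0^1F(t)\,dt-\frac3m\ =\ b-\frac1e-\frac3m .
\]
So the regret is at most $\frac1e+\frac4m\le\frac1e+\delta$.

For a Bayesian game, make each type a player, as in~\cite{DFSS17}. The matrix of type $i$ against an opposing type $j$ is her payoff matrix for this pair, multiplied by $\Pr[j\mid i]$. Then $v_i$ is the vector of conditional payoffs of type $i$, and it lies in $[0,1]^n$.
\end{proof}

\section{Communication and Query Efficient Implementations}
We now show that Algorithm 1 needs to see very little of the game.

\paragraph{The models.}
In the communication model, player $i$ knows only her own matrices $A^{ij}$, and the levels are public. The players write bits on a shared blackboard until it determines the output profile. In the query model, a query names a pure profile and returns the $k$ payoffs at that profile.

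\begin{theorem}\label{thm:comm}
Fix $k$ and $\delta>0$. A $\delta$-aspiration equilibrium of a $k$-player polymatrix game can be found
\begin{enumerate}
\item by a deterministic protocol with $\polylog(n)$ bits, in which the players run in polynomial time;
\item by a randomized algorithm with $n\cdot\polylog(n)$ payoff queries, with probability at least $1-\frac1n$.
\end{enumerate}
The same holds for a $(\frac12+\delta)$-WSNE on any fixed scale, and for a $(\frac1e+\delta)$-NE.
\end{theorem}
\begin{proof}
All nodes with an empty list share the same advice, and a round creates new advice at only one node. Call an action of player $i$ \emph{announced} if it is action $1$ or has appeared in the support of some $\tilde w_i^\nu$. By~\eqref{eq:rounds}, only $\polylog(n)$ actions are ever announced. By Lemma~\ref{lem:fixed}, every profile that the algorithm examines or stores is supported on announced actions.

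\emph{Communication.} The players round their entries as in the proof of Theorem~\ref{thm:main}, so that each entry has $O(1)$ bits. We maintain that all lists are public. Whenever new advice is needed, player $i$ computes $\tilde w_i^\nu$ from the list and her own matrices, and writes it down with $O(\log^2n)$ bits. The players then write all entries $A^{ij}_{ab}$, not yet written, for which both $a$ and $b$ are announced.

From this information, everyone can compute the excess of any announced action at any profile supported on announced actions. Hence everyone knows $h_i^\nu(a)$ for $a\in S_i$, and can execute Steps 2(a)--(c) without communicating. These steps are deterministic, so the lists remain public. At the end, each player performs Step 4 for herself and reports which announced actions she deleted. The total is $\polylog(n)$ bits.

\emph{Queries.} Here we do not round the entries. In place of Lemma~\ref{lem:sparse}, let $\tilde w_i^\nu$ be the empirical distribution of $m$ fresh independent samples from $w_i^\nu$. By Hoeffding's inequality, each inequality in~\eqref{eq:col} fails with probability at most $\exp(-2m\gamma^2/k^2)$. There are $n\cdot\polylog(n)$ such inequalities in the whole execution. So for a suitable $m=O(\log n)$, all of them hold with probability at least $1-\frac1n$, and then the analysis of Section~\ref{sec:alg} applies unchanged.

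It remains to evaluate $v_i(\xbf)$ for profiles $\xbf$ supported on announced actions. Let $\pi_i(a)$ be the payoff of player $i$ when she plays $a$ and all others play action $1$. Let $\pi_i(a;j,b)$ be her payoff when player $j$ plays $b$ instead. Since payoffs are additive,
\[
v_i(\xbf)(a)=\pi_i(a)+\sum_{j\ne i}\sum_bx_j(b)\big(\pi_i(a;j,b)-\pi_i(a)\big).
\]
Thus at most $kn$ queries per announced action suffice.

The reductions in Corollary~\ref{cor} work in both models, with each player simulating her own agents.
\end{proof}

\section{A Matching Lower Bound for Nonlinear Scales}
In this section we show that the guarantee $\frac12$ cannot be improved for general scales, and that Theorem~\ref{thm:main} does not extend to two levels per player. We rely on the following results.

\begin{lemma}[\cite{Rub16,GR18,DFHM22}]\label{lem:known}
There is a rational constant $\eps_0\in(0,1)$ such that finding an $\eps_0$-NE of an $n\times n$ bimatrix game requires time $n^{\log^{1-o(1)}n}$ under ETH for PPAD~\cite{Rub16}, and requires $n^{2-o(1)}$ bits of randomized communication~\cite[Theorem 1]{GR18}. For every $\eps<\frac13$, finding an $\eps$-WSNE of a polymatrix game with two actions per player and unboundedly many players is PPAD-hard~\cite[Theorem 4.3]{DFHM22}.
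\end{lemma}

Put $\eta=\eps_0/16$, and define the scale
\[
\varphi^*(t)=\min\Big\{1,\ \Big(\frac12+\frac{t-1/2}{\eta}\Big)_+\Big\}.
\]
It rises from $0$ to $1$ on the interval $[\frac{1-\eta}2,\frac{1+\eta}2]$.

\begin{theorem}\label{thm:lower}
In $n\times n$ bimatrix games, each of the following tasks requires $n^{2-o(1)}$ bits of randomized communication, $n^{2-o(1)}$ randomized payoff queries, and, under ETH for PPAD, time $n^{\log^{1-o(1)}n}$:
\begin{enumerate}
\item finding an $\eps$-WSNE on the scale $\varphi^*$, for any $\eps<\frac12$;
\item finding a profile that is an $\frac\eta8$-aspiration equilibrium both for the common level $\frac12-\frac\eta4$ and for the common level $\frac12+\frac\eta4$.
\end{enumerate}
In polymatrix games with unboundedly many players, finding an $\eps$-WSNE on $\varphi^*$ is PPAD-hard for every $\eps<1$.
\end{theorem}

Adding dummy players extends the first two items to every fixed $k\ge2$. Together with Corollary~\ref{cor} and Theorem~\ref{thm:comm}, they place the threshold on $\varphi^*$ at exactly $\frac12$ for communication, for queries and, under ETH for PPAD, for time.

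The reduction adds two actions for each player. Let $(R,C)$ be a bimatrix game with entries in $[0,1]$. In the game $G$, each player has her original actions, a \emph{subsidy} action $\mathsf s$, and an \emph{outside} action $\mathsf o$. The payoffs of the row player are
\[
\begin{array}{c|ccc}
 & b\in[n] & \mathsf s & \mathsf o\\ \hline
a\in[n] & R_{ab}-1 & 1 & 0\\
\mathsf s & -1 & 0 & 1\\
\mathsf o & 0 & 0 & 0
\end{array}
\]
The payoffs of the column player are defined in the same way with the roles exchanged, so she gets $C_{ab}-1$ on a pair of original actions. The two new actions rule out profiles in which a player is comfortably high.

\begin{lemma}\label{lem:gadget}
Let $(x,y)$ be a profile of $G$ such that, for each player,
\begin{itemize}
\item[(i)] every action that she uses pays at least $-\eta$;
\item[(ii)] if one of her actions pays more than $\eta$, then every action that she uses pays more than $0$.
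\end{itemize}
Then conditioning $x$ and $y$ on $[n]$ gives an $8\eta$-WSNE of $(R,C)$.
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be the masses that $x$ and $y$ put on $[n]$. For the row player, an original action pays between $y(\mathsf s)-Y$ and $y(\mathsf s)$, the action $\mathsf s$ pays $y(\mathsf o)-Y$, and $\mathsf o$ pays $0$. The symmetric statements hold for the column player.

We claim that no action pays more than $\eta$. Suppose that some action of the row player does. By (ii), $x(\mathsf o)=0$, so $\mathsf s$ pays $-X$ to the column player.
\begin{itemize}
\item If $X>\eta$, then $y(\mathsf s)=0$ by (i). The original rows then pay at most $0$. Since $X>0$, this contradicts (ii).
\item If $X\le\eta$, then $x(\mathsf s)\ge1-\eta$, and the original columns pay at least $1-2\eta>\eta$. By (ii) for the column player, $y(\mathsf o)=0$. The row $\mathsf s$ then pays at most $0$. Since it is used, this again contradicts (ii).
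\end{itemize}
The claim follows by symmetry.

By the claim, $y(\mathsf s)\le Y+\eta$ and $y(\mathsf o)\le Y+\eta$. So $1\le3Y+2\eta$, which gives $Y\ge\frac14$. Likewise $X\ge\frac14$. Let $y'$ be $y$ conditioned on $[n]$. If $a\in[n]$ is used by $x$, and $a'\in[n]$ is arbitrary, then their payoffs in $G$ differ by $Y\big((Ry')_{a'}-(Ry')_a\big)$. By the claim and (i), this is at most $2\eta$. Hence $(Ry')_{a'}-(Ry')_a\le8\eta$. The argument for the column player is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an instance $(R,C)$ of the $\eps_0$-NE problem, and round its entries down to multiples of $\eps_0/4$. An $8\eta$-WSNE of the rounded game is an $\eps_0$-NE of the original one. Build $G$ from the rounded game, and let $G'$ be $G$ with each payoff $t$ replaced by $\frac{1+t}2\in[0,1]$. We check that a solution of either task in $G'$ satisfies (i) and (ii) in $G$. Note that in $G'$ each player has an action that pays exactly $\frac12$.

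For the first task, every action in use is worth at least $\frac12-\eps>0$ on $\varphi^*$. It therefore pays more than $\frac{1-\eta}2$ in $G'$, which gives (i). If some action pays more than $\frac{1+\eta}2$, then it is worth $1$. Every action used by that player is then worth at least $1-\eps>\frac12$, so it pays more than $\frac12$. This gives (ii).

For the second task, in the units of $G$ the levels are $\pm\frac\eta2$ and the tolerance is $\frac\eta4$. Because of $\mathsf o$, no player is low for the level $-\frac\eta2$. So all actions in use pay at least $-\frac{3\eta}4$, which gives (i). A player with an action that pays more than $\eta$ is not low for the level $\frac\eta2$. So all actions that she uses pay at least $\frac\eta4$, which gives (ii).

The game $G'$ has $n+2$ actions per player, and each player can build her own matrix without communication. The bounds on time and communication now follow from Lemmas~\ref{lem:known} and~\ref{lem:gadget}. The entries of $G'$ have constantly many bits, so two parties with shared randomness can simulate a payoff query with constant communication. This gives the bound on queries.

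For the last statement, take a two-action polymatrix game and let $D_i(\xbf)=v_i(\xbf)(1)-v_i(\xbf)(2)$. Give the two actions of player $i$ the new payoffs $\frac{1+D_i(\xbf)}2$ and $\frac{1-D_i(\xbf)}2$. This is again a polymatrix game with payoffs in $[0,1]$. An action with regret at least $\eta$ in the old game has regret $1$ on $\varphi^*$ in the new one. So for $\eps<1$, an $\eps$-WSNE on $\varphi^*$ is an $\eta$-WSNE of the old game. Since $\eta<\frac13$, Lemma~\ref{lem:known} applies.
\end{proof}

The flat parts of $\varphi^*$ are not essential to the first item. Its proof uses only that $\varphi(\frac{1-\eta}2)<\frac12-\eps$, that $\varphi(\frac12)=\frac12$, and that $\varphi(\frac{1+\eta}2)>\frac12+\eps$. For $0<\xi<1-2\eps$, these conditions hold for the strictly increasing scale $(1-\xi)\varphi^*(t)+\xi t$, whose inverse is a utility function for money. Hence for every $\eps<\frac12$ there is a risk attitude for which the same lower bounds hold, with regret measured in certainty equivalents.

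\section{Discussion}
The guarantee $\frac12+\delta$ for well-supported equilibria does not depend on having two players. It holds for any fixed number of players with pairwise interactions, because one aspiration level per player can be handled efficiently. A second level is already as hard as finding an $\eps_0$-NE. We close with three questions that our results do not settle.
\begin{itemize}
\item \emph{The linear scale.} What is the best guarantee that holds for every fixed $k$ on the usual scale? By Theorem~\ref{thm:lower}, and under its hypothesis, a polynomial-time method that goes below $\frac12$ cannot work on all scales.
\item \emph{The dependence on $k$.} Our function $f$ is a tower of height polynomial in $k/\delta$, and we have not tried to optimize it. For aspiration equilibria with a sufficiently small constant $\delta$, it cannot be polynomial in $k$ unless PPAD is solvable in polynomial time, by Observation~\ref{obs:scale} and the last part of Theorem~\ref{thm:lower}. This argument does not exclude a polynomial dependence for $(\frac12+\delta)$-WSNE on the linear scale.
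\item \emph{Interactions among three or more players.} Lemma~\ref{lem:avg} averages profiles, and so it needs payoffs that are affine in the whole profile. Can the guarantee $\frac12+\delta$ be reached in general three-player games?
\end{itemize}

\end{document}
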